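# Universal Kernels on Non-Standard Input Spaces: A Proof by Coin Tossing

Claude

*Autonomous unpublished manuscript*

## Abstract

Christmann and Steinwart showed that Taylor kernels with positive coefficients, as well as Gaussian kernels, are universal on every compact metric space that is mapped continuously and injectively into a separable Hilbert space. The proofs of this result that we know rest on the Stone-Weierstraß theorem or, in the Gaussian case, on duality and a uniqueness theorem for measures. We give a proof of about one page that quotes no approximation theorem and uses no measure theory, multinomial expansion, or tensor product. A point is encoded in the biases of finitely many coins, and the target function is evaluated at the point that best fits the observed tosses. The expected value is a polynomial, which yields an element of the reproducing kernel Hilbert space (RKHS). Its error is controlled by the variance of a sample mean.

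## 1 Introduction

A continuous kernel on a compact metric space $X$ is called universal if its RKHS is dense in $C(X)$. This property was introduced in [9] to prove the consistency of support vector machines. For input spaces outside $\mathbb{R}^d$, the basic supply of universal kernels is a theorem of Christmann and Steinwart [3, Theorem 2.2]. It says that if $\rho$ maps $X$ continuously and injectively into a separable Hilbert space, then $K(\langle\rho(x),\rho(x')\rangle)$ is universal for every entire $K$ with positive Taylor coefficients, and so is $\exp(-\sigma^2\|\rho(x)-\rho(x')\|^2)$. The theorem applies to sets of probability measures and of signals [3], and in fact to every compact metric space [11].

We are aware of the following routes to this result or to its Gaussian case:

- The original proof [3] builds a feature map from a multinomial expansion in infinitely many variables and applies a criterion derived from the Stone-Weierstraß theorem. It then transports the result from $\ell_2$ to $X$ along a homeomorphism, and it quotes a normalization lemma for the Gaussian kernel.
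- Guella [5, Theorem 3.1] treats the Gaussian kernel by combining the dual description of universality through Radon measures with a multinomial expansion and the Stone-Weierstraß theorem.
- Ziegel, Ginsbourger and Dümbgen [13, Section 3] show that the Gaussian kernel distinguishes all finite signed measures on a separable Hilbert space. They use the uniqueness theorem for moment generating functions, and universality follows by duality.
- Seto [7, Theorem 5.1] constructs the RKHS from tensor powers by two pull-backs, exhibits an algebra inside it, and applies the Stone-Weierstraß theorem. His statement is for $K=\exp$, but his construction allows general positive coefficients.

Each of these arguments leaves the approximation itself to an external theorem. That step carries the difficulty, since the result of [3] in turn implies the Stone-Weierstraß theorem for compact metric spaces (see Section 3).

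*Our aim is to prove the full result of [3], including the approximation step, from Parseval's identity, compactness, and the variance of an average of coin tosses.*

The ingredients are classical. Indexing monomials by ordered tuples is standard for polynomial kernels [6, Section 2.1], and [8] uses it to place polynomials in the RKHS of a particular Taylor kernel. Approximation by coin tossing is Bernstein's idea [2]. Inequality (4) below is of the kind used in Korovkin theory [1, 4], and choosing a best fitting parameter is the minimum distance method of statistics [12]. Our contribution is their combination. In particular, the minimum distance step lets Bernstein's argument run on $X$ itself, although $X$ has no convex structure and the target function is defined nowhere else. We know no source for this variant of Bernstein's argument, but it may be folklore.

We state the theorem in Section 2, compare the proof with its predecessors in Section 3, and carry it out in Section 4.

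## 2 Main result

All Hilbert spaces are real, and $X$ is non-empty. A function $k:X\times X\to\mathbb{R}$ is a *kernel* if $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for some *feature map* $\Phi$ from $X$ into a Hilbert space $\tilde H$. As in [3], the RKHS of $k$ is

$$H:=\{\langle v,\Phi(\cdot)\rangle : v\in\tilde H\}. \tag{1}$$

This space does not depend on the choice of $\Phi$, see [10, Theorem 4.21]. For compact $X$, the kernel is *universal* if it is continuous and $H$ is a dense subspace of $(C(X),\|\cdot\|_\infty)$.

Fix $r\in(0,\infty]$ and a power series

$$K(t)=\sum_{n=0}^\infty a_nt^n$$

that converges for all real $t$ with $|t|\le r$. A weight $w$ allows us to treat Taylor and Gaussian kernels together.

**Theorem 2.1** *Let $X$ be a set, $\mathcal H$ a separable Hilbert space, $\rho:X\to\mathcal H$ a map with $\|\rho(x)\|^2\le r$ for all $x\in X$, and $w:X\to(0,\infty)$. Define*

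$$k(x,x'):=w(x)\,w(x')\,K\big(\langle\rho(x),\rho(x')\rangle\big),\qquad x,x'\in X. \tag{2}$$

*i) If all $a_n\ge0$, then $k$ is a kernel.*

*ii) If all $a_n>0$, $X$ is a compact metric space, $w$ is continuous, and $\rho$ is continuous and injective, then $k$ is universal.*

The following three special cases make up both main theorems of [3].

**Example 1: Taylor kernels on compact metric spaces.**
Take $r=\infty$ and $w=1$. Then $k(x,x')=K(\langle\rho(x),\rho(x')\rangle)$, and we obtain parts *i)* and *ii)* of [3, Theorem 2.2].

**Example 2: Gaussian kernels on compact metric spaces.**
For $\sigma>0$, take $r=\infty$, $K(t)=\exp(2\sigma^2t)$ and $w(x)=\exp(-\sigma^2\|\rho(x)\|^2)$. Then $a_n=(2\sigma^2)^n/n!>0$ and

$$k(x,x')=\exp\big(-\sigma^2\|\rho(x)-\rho(x')\|^2\big).$$

So this kernel is universal whenever $X$ is a compact metric space and $\rho$ is continuous and injective. This is part *iii)* of [3, Theorem 2.2].

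**Example 3: Taylor kernels on balls of $\ell_2$.**
Take $\mathcal H=\ell_2$ and $w=1$, and let $\rho$ be the inclusion map. Applying *i)* to $X=\{x\in\ell_2:\|x\|^2\le r\}$, and *ii)* to the compact subsets of this set, gives [3, Theorem 2.1].

## 3 Discussion

The proof has two steps. Lemma 4.1 shows that $H$ contains $w$ times every polynomial in the coordinates of $\rho$. Because equal monomials are not collected, this takes only the distributive law. It replaces the multinomial lemmas, the transfer from $\ell_2$ and the normalization lemma used in [3], as well as the tensor powers and pull-backs of [7]. Lemma 4.2 then writes down an approximating polynomial. Its statement is a case of the Stone-Weierstraß theorem, so a reader who grants that theorem may skip it. What then remains is in essence Seto's argument, reduced to one identity. Our proof of Lemma 4.2 needs no approximation of $|t|$, no lattice operations, and no extension theorem.

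Some step of this strength is unavoidable. To see this, let $A\subset C(X)$ be a subalgebra that contains the constants and separates the points of a compact metric space $X$. The complement of the diagonal in $X\times X$ is second countable, so it is covered by countably many sets $\{(x,y):f_i(x)\ne f_i(y)\}$ with $f_i\in A$. After scaling to $\|f_i\|_\infty\le2^{-i}$, the map $\rho:=(f_i)_{i\ge1}$ is a continuous injection into $\ell_2$. For $K=\exp$ and $w=1$, every function $k(\cdot,x')$ lies in the uniform closure $\bar A$. These functions span a dense subspace of $H$, and convergence in $H$ implies uniform convergence, so $H\subset\bar A$. Universality of $k$ therefore gives $\bar A=C(X)$, which is the Stone-Weierstraß theorem for $X$.

Our argument relies on compactness. It does not recover the results of [5, 13] on measures with non-compact support.

## 4 Proofs

Let $\rho_1(x),\rho_2(x),\dots$ be the coordinates of $\rho(x)$ in an orthonormal basis of $\mathcal H$, padded with zeros if $\dim\mathcal H<\infty$. Let $J:=\bigcup_{n\ge0}\mathbb{N}^n$ be the set of finite ordered tuples of indices. For $\alpha=(i_1,\dots,i_n)\in J$, put $|\alpha|:=n$ and $\rho_\alpha:=\rho_{i_1}\cdots\rho_{i_n}$, where the empty product is $1$. A polynomial in a sequence of functions always involves only finitely many of them.

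**Lemma 4.1** *If all $a_n\ge0$, then (2) is a kernel. If all $a_n>0$, then its RKHS contains $wp$ for every polynomial $p$ in $\rho_1,\rho_2,\dots$*

**Proof:** Parseval's identity gives $\langle\rho(x),\rho(x')\rangle=\sum_i\rho_i(x)\rho_i(x')$, with absolute convergence. Multiplying out $n$ copies of this series yields

$$\langle\rho(x),\rho(x')\rangle^n=\sum_{\alpha\in\mathbb{N}^n}\rho_\alpha(x)\rho_\alpha(x'). \tag{3}$$

Define

$$\Phi(x):=\big(\sqrt{a_{|\alpha|}}\;w(x)\rho_\alpha(x)\big)_{\alpha\in J}.$$

Multiply (3) by $a_nw(x)w(x')$ and sum over $n$. For $x=x'$, all terms are non-negative, and we find $\sum_\alpha\Phi_\alpha(x)^2=k(x,x)<\infty$. Thus $\Phi$ maps into $\ell_2(J)$. For general $x,x'$, the same summation now gives $\langle\Phi(x),\Phi(x')\rangle=k(x,x')$, so $k$ is a kernel.

Taking for $v$ in (1) the standard unit vectors of $\ell_2(J)$ shows that $\sqrt{a_{|\alpha|}}\,w\rho_\alpha\in H$ for all $\alpha\in J$. The second assertion follows by linearity. ∎

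**Lemma 4.2** *Let $X$ be a compact metric space and let $u_1,u_2,\ldots:X\to[-1,1]$ be continuous functions that separate its points. For every $g\in C(X)$ and $\varepsilon>0$, there is a polynomial $p$ in $u_1,u_2,\dots$ with $\|g-p\|_\infty\le2\varepsilon$.*

**Proof:** For $m\in\mathbb{N}$, consider the set of pairs $(x,y)\in X\times X$ with

$$|g(x)-g(y)|<\varepsilon+m\sum_{i=1}^m\big(u_i(x)-u_i(y)\big)^2. \tag{4}$$

These sets are open and increase with $m$. They cover $X\times X$, because the left side vanishes if $x=y$ and the right side tends to infinity if $x\ne y$. By compactness, there is an $m$ for which (4) holds for all pairs. Fix this $m$ and an integer $n\ge4m^2/\varepsilon$, and write $u:=(u_1,\dots,u_m)$.

Given $x\in X$, take $m$ coins with values $\pm1$ and means $u_1(x),\dots,u_m(x)$, and toss each of them $n$ times, all independently. The outcome $z\in\{-1,1\}^{m\times n}$ has probability

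$$\mathrm P_x(z)=\prod_{i=1}^m\prod_{j=1}^n\frac{1+z_{ij}u_i(x)}2 .$$

Let $\bar z\in\mathbb{R}^m$ be the vector of row averages of $z$. Its $i$-th entry has mean $u_i(x)$ and variance $(1-u_i(x)^2)/n$. Hence, in the Euclidean norm,

$$\mathbb{E}_x\|\bar z-u(x)\|^2\le m/n. \tag{5}$$

For each of the finitely many $z$, use compactness to choose a point $y_z\in X$ that minimizes $y\mapsto\|u(y)-\bar z\|$. This choice does not depend on $x$, so

$$p(x):=\mathbb{E}_x\,g(y_z)=\sum_z g(y_z)\,\mathrm P_x(z)$$

is a polynomial in $u_1(x),\dots,u_m(x)$. By minimality, every $x\in X$ satisfies

$$\|u(x)-u(y_z)\|\le\|u(x)-\bar z\|+\|\bar z-u(y_z)\|\le2\|\bar z-u(x)\|.$$

Together with (4) and (5), this gives

$$|g(x)-p(x)|\le\mathbb{E}_x|g(x)-g(y_z)|\le\varepsilon+4m\,\mathbb{E}_x\|\bar z-u(x)\|^2\le\varepsilon+\frac{4m^2}{n}\le2\varepsilon. \qquad ∎$$

***Proof of Theorem 2.1:*** Part *i)* is contained in Lemma 4.1. For *ii)*, let $R:=\max_{x\in X}\|\rho(x)\|$, so that $R<\infty$ and $R^2\le r$. The series for $K(\langle\rho(x),\rho(x')\rangle)$ is dominated termwise by $\sum_n a_nR^{2n}<\infty$, and hence $k$ is continuous. Since $\|\Phi(x)-\Phi(x')\|^2=k(x,x)-2k(x,x')+k(x',x')$, the map $\Phi$ is continuous too, and (1) gives $H\subset C(X)$.

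Now let $f\in C(X)$ and $\varepsilon>0$. The functions $u_i:=\rho_i/(1+R)$ are continuous and take values in $[-1,1]$. They separate points because $\rho$ is injective. Lemma 4.2 therefore provides a polynomial $p$ in $\rho_1,\rho_2,\dots$ with $\|f/w-p\|_\infty\le2\varepsilon$. By Lemma 4.1 we have $wp\in H$, and $\|f-wp\|_\infty\le2\varepsilon\|w\|_\infty$. Thus $H$ is dense in $C(X)$. ∎
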